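# Fixed Point Methods with Compressed Iterates: The Number of Bits Needed to Forget the Initial Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A contraction whose iterates are randomly compressed converges to a ball around its fixed point. We ask whether it also forgets where it started, as the uncompressed iteration does. For $q$-contractions into the unit ball of $\mathbb R^d$ and compression error at most $\eta<1$, we show that polynomial mixing time has a sharp threshold at $\frac12q^2(1-\eta)^2\log_2 d$ bits per coordinate. Below the threshold, every compression operator makes projected gradient descent metastable on some smooth and strongly convex function, and we determine the exponent of the best possible mixing time. Above it, an explicit unbiased operator mixes in polynomial time for all contractions.

## 1 Introduction

When a model is too large to store or transmit exactly, a fixed point iteration can be replaced by
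$$x^{k+1}=\mathcal C(\mathcal T(x^k)),\tag{1}$$
where $\mathcal C$ is a random compression operator. Khaled and Richtárik [1] analyzed (1) for gradient descent, and Chraibi et al. [2] analyzed it for general contractions. They proved linear convergence to a neighbourhood of the solution.

Inside this neighbourhood, (1) keeps moving as a Markov chain. Without compression, two runs of a $q$-contraction approach each other at rate $q^k$, and this remains true if both receive the same additive noise. Forgetting of this kind underlies analyses of iterate averaging [3] and privacy amplification by iteration [4]. We ask how many bits are needed to preserve it.

Rounding behaves differently from additive noise. If two vectors differ by a small $\varepsilon$ in every coordinate, their stochastic roundings to integers differ, on average, in at least a fraction $\varepsilon$ of the coordinates. A distance $\varepsilon\sqrt d$ thus becomes $\sqrt{\varepsilon d}$, which can outweigh any contraction factor. We show that no compression operator with a bounded number of bits per coordinate avoids this effect.

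Our contributions are as follows, with $p=q^2(1-\eta)^2$.

- For every compression operator with $R$ bits per coordinate, biased or not, we construct a contraction whose mixing time is $\Omega(\exp(c\,d\,R^{-4}4^{-R/p}))$. The contraction is a projected gradient step.
- We match the exponent with an unbiased operator. Hence $\frac p2\log_2d$ bits per coordinate is the threshold for polynomial mixing.
- We show that gradient descent with natural compression, the method tested in [2], can remember its initial point for $e^{\Omega(d/n)}$ steps on $n$ nodes, at every condition number $\kappa>1$.

### 1.1 Related Work

**Accuracy under compression.** The results of [1, 2], and those on low-precision averaging [5], bound the distance to the solution. Safaryan, Shulgin and Richtárik [6] determine the trade-off between bits and compression error. A fixed error needs only $O(1)$ bits per coordinate, so our $\log d$ cost is not a cost of accuracy.

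**Rounded Markov chains.** Roberts, Rosenthal and Schwartz [7] showed that roundoff can destroy ergodicity. Li et al. [8] showed that stochastically rounded SGD mixes slowly as its stepsize vanishes. The closest works are [9], which finds exponential hitting times for stochastically rounded gradient descent on quadratics, and [10], which proves exponentially long metastability in rounded Gaussian dynamical systems. Both concern a particular rounding rule. We know of no earlier mixing lower bound that holds for all compression operators of a given size, or of a matching threshold.

**Techniques.** Our lower bound uses resolvent smoothing of a reversible chain, as in Kipnis and Varadhan [11]. It also compares entropies after Gaussian smoothing, in the spirit of Polyanskiy and Wu [12]. The operator in our upper bound is a piecewise linear form of soft rounding with uniform noise, an idea used by Agustsson and Theis [13].

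Section 2 gives the setting. Section 3 treats one node and Section 4 treats several. The main proofs are in the appendix.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, and $\Pi_B$ for the projection onto $B$. Throughout, $q,\eta\in(0,1)$ are fixed and
$$p:=q^2(1-\eta)^2.$$

### 2.1 Contractions and mixing time

**Assumption 1.** The map $\mathcal T:\mathbb R^d\to B$ is $q$-Lipschitz.

In the notation of [2], $q^2=1-\rho$. The *mixing time* $\tau(\mathcal T,\mathcal C)$ is the least $k$ such that, for any two initial points, the two laws of $x^k$ in (1) are within total variation distance $1/2$. If it is finite, the chain has a unique stationary law and is within $2^{-j}$ of that law after $j\tau$ steps.

### 2.2 Compression operator

**Assumption 2.** The operator $\mathcal C$ is a Markov kernel from $B$ to a set $Q\subset\mathbb R^d$ of at most $2^{Rd}$ points, and $|\mathcal C(x)-x|\le\eta$ almost surely for every $x\in B$.

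We call $\mathcal C$ *unbiased* if $\mathbb E\,\mathcal C(x)=x$. Arbitrary vector quantizers are allowed. The set $Q$ contains every possible value of a stored iterate, so a dither needed for decoding counts towards $R$.

The almost sure error bound is natural for rounding, and the variance bound of [2] cannot replace it here. An operator that outputs $0$ with small constant probability has small variance, yet it mixes trivially by erasing the model.

## 3 Results in the case $n=1$

We begin with a lower bound for all compression operators.

**Theorem 1.** *There is $c=c(q,\eta)>0$ with the following property. For all $d\ge1$, $R\ge1$ and $\mathcal C$ satisfying Assumption 2, some $\mathcal T$ satisfying Assumption 1 has*
$$\tau(\mathcal T,\mathcal C)\ge\frac1{12}\exp\left(\frac{c\,d}{R^4\,4^{R/p}}\right).$$
*Moreover, given $L>\mu>0$ with $\frac{L-\mu}{L+\mu}=q$, one can take $\mathcal T(x)=\Pi_B\big(x-\frac{2}{L+\mu}\nabla F(x)\big)$ with $F$ $L$-smooth and $\mu$-strongly convex.*

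The proof produces two sets that trap the chain. For fixed $R$, the distance between them is bounded below independently of $d$.

To match this bound, we replace the jumps of the rounding function by ramps. For $\varepsilon\in(0,1)$, $j\in\mathbb Z$ and $y\in[j,j+1]$, let
$$\phi(y)=j+\min\Big\{1,\max\Big\{0,\tfrac12+\tfrac{y-j-1/2}{\varepsilon}\Big\}\Big\}.$$
We apply $\phi$ coordinatewise. Only the coordinates that land on a ramp need high precision. *Stochastic rounding* to a grid moves each coordinate independently and without bias to one of its two neighbouring grid points, and leaves grid points unchanged.

> **Algorithm 1: Compression of $x\in B$**
>
> **Parameters:** $\beta\in[0,\eta)$, $\varepsilon\in(0,1)$, $p_+>\varepsilon$, an integer $M\ge1$, and $a=\frac{\eta-\beta}{10\sqrt d}$.
>
> 1. Draw independently $U$ uniform on $[-\frac12,\frac12]^d$, $G\sim N(0,I)$, and a uniform sign $\zeta$.
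> 2. Set $y=x/a+U+G\,\mathbf 1\{|G|\le3\sqrt d\}$.
> 3. If $\phi(y)$ has at most $p_+d$ noninteger coordinates, round it stochastically to $M^{-1}\mathbb Z^d$. Otherwise round it stochastically to $\mathbb Z^d$. Call the result $z$.
> 4. Return $\mathcal C(x)=(1+\beta\zeta)\,a\,z$.

**Theorem 2.** *Fix $\beta,\varepsilon,p_+$ as in Algorithm 1, with $\varepsilon>q^2(1-\beta)^2$. There is a constant $K$, independent of $d$ and $M$, such that the following holds whenever $K\le M\le\sqrt d$. The operator $\mathcal C$ is unbiased and satisfies Assumption 2 with $R=p_+\log_2M+K$. Every $\mathcal T$ satisfying Assumption 1 has*
$$\tau(\mathcal T,\mathcal C)\le M^K\exp(Kd/M^2).$$
*If $\beta=0$, the factor $M^K$ can be replaced by $K\log M$.*

Define $\tau^\star(d,R)=\inf_{\mathcal C}\sup_{\mathcal T}\tau(\mathcal T,\mathcal C)$, where $\mathcal T$ and $\mathcal C$ satisfy Assumptions 1 and 2. The two bounds give our main result.

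**Theorem 3.** *Fix $\xi>0$, and let $d\to\infty$ with $R=R(d)$.*

1. *If $R\to\infty$ and $R\le(\frac p2-\xi)\log_2d$, then*
$$\log\tau^\star(d,R)=d\cdot4^{-(1+o(1))R/p}.$$
*In particular, $\tau^\star(d,R)\ge\exp(d^{2\xi/p-o(1)})$.*
2. *If $R\ge(\frac p2+\xi)\log_2d$, then $\tau^\star(d,R)\le d^{O(1)}$.*

*Both statements remain true if $\mathcal C$ must be unbiased, or $\mathcal T$ must be a projected gradient step as in Theorem 1, or both.*

*Proof.* Given any $p_+>p$, take $\beta$ close enough to $\eta$ that Theorem 2 applies with some $\varepsilon$. For part 2, take $p_+=p+\xi$ and $M=\lfloor\sqrt d\rfloor$.

For part 1, take $M=\lfloor2^{(R-K)/p_+}\rfloor$. Then $M\to\infty$, and $d/M^2\ge d^{2\xi/p}$ dominates $\log M$. Hence $\log\tau^\star=O(d\,4^{-R/p_+})$ for every $p_+>p$. Theorem 1 gives the matching lower bound. ∎

### 3.1 Examples

**Formats of fixed width.** If $R$ is constant, Theorem 1 gives worst-case mixing time $e^{\Omega(d)}$, however small $q$ and $\eta$ are. Meanwhile $\limsup_k|x^k-x^\star|\le\eta/(1-q)$, where $x^\star$ is the fixed point. The method is accurate but does not forget.

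**Logarithmic mixing.** Taking $\beta=0$ and $M=\lfloor\sqrt d\rfloor$ in Theorem 2 gives mixing time $O(\log d)$ with $(\frac{q^2}2+\xi)\log_2d$ bits per coordinate. For small $\eta$, this is close to the threshold.

**Gradient descent.** For condition number $\kappa=L/\mu$ and stepsize $2/(L+\mu)$, the threshold is
$$\frac{(1-\eta)^2}{2}\left(\frac{\kappa-1}{\kappa+1}\right)^2\log_2d$$
bits per coordinate. This is an asymptotic, worst-case statement, and the hard objective depends on $\mathcal C$. We do not determine the threshold for quadratic objectives.

## 4 The case $n>1$

When all nodes hold the same map, the distributed method of [2] without variance reduction reads
$$x^{k+1}=\frac1n\sum_{i=1}^n\mathcal C_i(\mathcal T(x^k)),\tag{2}$$
with independent copies $\mathcal C_i$ of $\mathcal C$. Their average satisfies Assumption 2 with $nR$ in place of $R$. By Theorem 1, polynomial mixing for all contractions therefore requires $nR\ge(\frac p2-o(1))\log_2d$.

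More can be said for natural compression [14], which rounds each coordinate stochastically to a signed power of two. Let $\mathbf 1$ denote the all-ones vector.

**Theorem 4.** *For all $\kappa>1$ and $n,d\ge1$, there is a $1$-smooth, $\kappa^{-1}$-strongly convex $F$ with the following property. Run (2) with $\mathcal T(x)=x-\nabla F(x)$ and natural compression, once from $\mathbf 1$ and once from $2\cdot\mathbf 1$. The two laws of $x^k$ are at total variation distance greater than $1/2$ for all*
$$k<\frac14\exp\left(\frac{(1-1/\kappa)^4\,d}{2048\,n}\right).$$

This includes the range $\kappa<4n$, in which [2, Theorem 3] guarantees linear convergence to a neighbourhood of the minimizer.

# Appendix

## A Basic Facts

For a random vector $X$, write $\|X\|=(\mathbb E|X|^2)^{1/2}$.

**(F1) Gaussian norms.** If $G\sim N(0,I_d)$, then $\sqrt d-1\le\mathbb E|G|\le\sqrt d$. Each of the two tails of $|G|-\mathbb E|G|$ beyond $s$ has probability at most $e^{-s^2/2}$.

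**(F2) Talagrand's inequality [15].** If $\nu=N(0,\ell^{-2}I)$, every law $\nu'$ can be coupled with $\nu$ at mean squared distance at most $2\ell^{-2}\,\mathrm{KL}(\nu'\|\nu)$.

**(F3) Gaussian smoothing.** Let $X$ take finitely many values, let $Y\sim N(0,vI)$ be independent of $X$, and let $e^{-S}$ be the density of $X+Y$. Differentiation gives
$$\nabla S(y)=v^{-1}\mathbb E[Y\mid X+Y=y],\qquad \nabla^2S(y)=v^{-1}I-v^{-2}\,\mathrm{Cov}(X\mid X+Y=y)\preceq v^{-1}I.$$

**(F4) Partial couplings.** Let $P,P'$ be laws on a finite set $Q\subset\mathbb R^d$. An *$r$-matching* is a nonnegative measure on $\{(z,z')\in Q^2:|z-z'|\le r\}$ whose marginals are at most $P$ and $P'$. By the max-flow min-cut theorem, the largest mass of an $r$-matching is
$$\min_{A\subset Q}\ \Big(P(Q\setminus A)+P'\{z':\operatorname{dist}(z',A)\le r\}\Big).$$

**(F5) Wells' extension theorem** ([16]; see [17, Theorem 3.4]). Let $\lambda>0$. Suppose that values $g(z)$ and vectors $J(z)$, given on a set $E\subset\mathbb R^d$, satisfy
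$$\Big|g(z')-g(z)-\tfrac12\langle J(z)+J(z'),z'-z\rangle\Big|+\frac{|J(z)-J(z')|^2}{4\lambda}\le\frac\lambda4|z-z'|^2\tag{3}$$
for all $z,z'\in E$. Then $g$ extends to a function on $\mathbb R^d$ whose gradient is $\lambda$-Lipschitz and equals $J$ on $E$.

**(F6) Traps.** Let $A,A'$ be disjoint sets. Suppose that, from any of their points, a chain leaves them in one step with probabilities at most $\delta_1$ and $\delta_2$ respectively. By a union bound, runs started in $A$ and in $A'$ are at total variation distance at least $1-k(\delta_1+\delta_2)$ after $k$ steps.

## B Proof of Theorem 1

We look for two nearby inputs whose compressed versions are far apart with overwhelming probability. If no such inputs exist, we construct an exchangeable pair of nearby outputs that follows a Gaussian displacement. The next lemma shows that this requires $Q$ to be large.

Set $\ell=\sqrt d+3$ and $\nu=N(0,\ell^{-2}I_d)$.

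**Lemma 1.** *Let $(Z,Z')$ be an exchangeable pair with values in a finite set $Q\subset\mathbb R^d$. Let $W\sim\nu$ be independent of $Z$. Let $0<t\le r$, $0<s\le\frac14$ and $0<\alpha\le1$, and put $w=\mathbb E[W\mid Z']/t$. If*
$$\|Z'-Z\|\le r,\qquad\|w\|\le2,\qquad\mathbb E\langle w,Z'\rangle\ge\alpha+2s,$$
*then*
$$\frac{\log|Q|}{d}\ge\Big(\frac{\alpha t}{r}\Big)^2\log\frac{\alpha ts}{r^2}-3.$$

*Proof.* Put $b=r^2/(\alpha t)$ and $p'=(\alpha t/r)^2=r^2/b^2$, so that $t\le r\le b$. We must show that $\log|Q|\ge d\,(p'\log(s/b)-3)$. We may assume that the right side is positive, and hence that $s>b$.

*Step 1: reducing the drift.* On square integrable functions of $Z$, define
$$(\Lambda f)(z)=f(z)-\mathbb E[f(Z')\mid Z=z].$$
By exchangeability, $\Lambda$ is self-adjoint and $2\langle f,\Lambda f\rangle=\|f(Z')-f(Z)\|^2$. In particular, $\Lambda\succeq0$.

Let $\iota(z)=z$, let $\lambda=r^2/(8s^2)$, and put
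$$f=\lambda(\lambda+\Lambda)^{-1}\iota,\qquad X=f(Z),\qquad X'=f(Z').$$
The spectral theorem and the inequality $x^2/(\lambda+x)^2\le x/(4\lambda)$ for $x\ge0$ give
$$\|X'-X\|\le r,\qquad\|X'-Z'\|^2\le\frac{\langle\iota,\Lambda\iota\rangle}{4\lambda}\le s^2.$$
Since $\Lambda f=\lambda(\iota-f)$, we also have
$$\big\|\mathbb E[X'-X\mid Z']\big\|=\|(\Lambda f)(Z')\|\le\lambda s=\frac{r^2}{8s}.$$

Let $V=bW-(X'-X)$, so that $X+bW=X'+V$. Independence of $W$ and $Z$ gives
$$\mathbb E\langle W,X'-X\rangle=t\,\mathbb E\langle w,X'\rangle\ge t\alpha.$$
Using $bt\alpha=r^2$, we obtain
$$\|V\|^2\le b^2\Big(\frac d{\ell^2}-p'\Big),\qquad\big\|\mathbb E[V\mid Z']\big\|\le2bt+\frac{r^2}{8s}\le\frac{b^2}s.\tag{4}$$
In particular, $d-\ell^2p'\ge0$.

*Step 2: growth of entropy.* Let $G\sim\nu$ be independent of all the variables above. For $j\ge1$, let $h_j$ be the differential entropy of $X+b\sqrt j\,G$.

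Fix $j$, put $\sigma=b\sqrt j$, and let $e^{-S}$ be the density of $Y=X'+\sigma G$. Then $\mathbb E S(Y)=h_j$. The variable $Y+V=X+bW+\sigma G$ has entropy $h_{j+1}$. Gibbs' inequality and (F3) give
$$h_{j+1}\le\mathbb ES(Y+V)\le h_j+\mathbb E\langle\nabla S(Y),V\rangle+\frac{\ell^2}{2\sigma^2}\|V\|^2.$$
Since $Y$ is a function of $(Z',G)$, we may replace $V$ by $\mathbb E[V\mid Z']$ in the inner product. By (F3), $\|\nabla S(Y)\|\le\ell^2/\sigma$. Hence (4) yields
$$h_{j+1}-h_j\le\frac{\ell^2b}{s\sqrt j}+\frac{d-\ell^2p'}{2j}.$$
Summing over $1\le j<N:=\lfloor s^2/b^2\rfloor$ gives
$$h_N-h_1\le2\ell^2+\tfrac12(d-\ell^2p')(1+\log N).$$

*Step 3: counting.* The mutual information $I_j$ between $X$ and $X+b\sqrt j\,G$ equals $h_j$ minus the entropy of $b\sqrt j\,G$. It lies in $[0,\log|Q|]$, because $X$ takes at most $|Q|$ values. Therefore
$$\log|Q|\ge I_1-I_N=\frac d2\log N-(h_N-h_1)\ge\ell^2\Big(\frac{p'}2\log N-\frac52\Big).$$
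The lemma follows from $N\ge s^2/(2b^2)$, $p'\le1$ and $\ell^2\ge d$. ∎

We now prove Theorem 1. Set
$$s=\frac p{64R},\qquad t=\frac{ps}2\,2^{-(R+10)/p},\qquad r=\frac{t(1+s)}{q-10s},\qquad D=\frac{s^2t^2d}8,\qquad\delta=2e^{-D}.$$
Then $t\le s$, $t\le r$, and $D=c\,d\,R^{-4}4^{-R/p}$ for some $c=c(q,\eta)>0$. Our goal is $\tau\ge e^D/12$. Since $\tau\ge1$, we may assume that $D\ge2$. This implies $7/\sqrt d\le s/2$.

Write $P_x$ for the law of $\mathcal C(x)$. For $x\notin B$, set $P_x=P_0$.

**A random pair of inputs.** Let $u,\theta\sim\nu$ be independent, let $\bar t=\sqrt{1-t^2}$, and define $v$ and $\theta'$ by
$$v=\bar tu+t\theta,\qquad u=\bar tv+t\theta'.$$
The pair $(u,v)$ is exchangeable, and swapping $u$ with $v$ swaps $\theta$ with $\theta'$. Substitution gives
$$\theta=tv-\bar t\theta'.\tag{5}$$
Call $(u,v)$ *good* if both of the following hold:

- (i) $1-s/2\le|u|,|v|\le1$ and $|u-v|\le t(1+s)$.
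- (ii) $P_u\{z:|\langle\theta,z-u\rangle|>st\}\le\delta$ and $P_v\{z:|\langle\theta',z-v\rangle|>st\}\le\delta$.

These conditions are symmetric in $u$ and $v$.

The vector $u-v$ is Gaussian with covariance $2(1-\bar t)\ell^{-2}I$, and $2(1-\bar t)\le t^2(1+t^2)$. By (F1), condition (i) fails with probability at most $6e^{-9/2}$.

For fixed $u\in B$ and $z\in\operatorname{supp}P_u$, the variable $\langle\theta,z-u\rangle$ is a centred Gaussian of variance at most $1/d$. Its absolute value exceeds $st$ with probability at most $2e^{-4D}$. By Markov's inequality and symmetry, the probability that (i) holds and (ii) fails is at most $2e^{-3D}$. Thus $(u,v)$ is good with probability at least $1/2$.

**Lemma 2.** *For some good pair $(u,v)$, every $r$-matching of $P_u$ and $P_v$ has mass less than $\delta$.*

*Proof.* Suppose not. For each good pair, let $\pi_{u,v}$ be the $r$-matching of mass exactly $\delta$ that has the least Euclidean norm. This choice is unique and measurable, and $\pi_{v,u}$ is the transpose of $\pi_{u,v}$.

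Draw $(u,v)$ conditioned to be good, and then draw $(Z,Z')$ from $\pi_{u,v}/\delta$. All expectations in this proof refer to this law. Under it, $(u,Z)$ and $(v,Z')$ are exchangeable, $|Z-Z'|\le r$, and $|Z'-v|\le\eta$.

Compare this with the reference law in which $(u,v)$ is unconditioned and $Z\sim P_u$. Under the reference law, $\theta\sim\nu$ is independent of $Z$. The new law of $(u,v,Z)$ has density at most $2/\delta=e^D$ with respect to the reference law. The chain rule for relative entropy therefore gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta\mid Z)\,\big\|\,\nu\big)\le D.$$
Apply (F2) conditionally on each value of $Z$. On an enlarged probability space, we obtain $W\sim\nu$, independent of $Z$, with
$$\|W-\theta\|\le\sqrt{2D}/\ell\le st/2.$$
By symmetry, and since $\mathbb E[W\mid Z]=0$,
$$\big\|\mathbb E[\theta'\mid Z']\big\|=\big\|\mathbb E[\theta\mid Z]\big\|\le st/2.$$
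By (5), the vector $w=\mathbb E[W\mid Z']/t$ then satisfies $\|w-\mathbb E[v\mid Z']\|\le s$. Hence $\|w\|\le2$. Since $|Z'|\le2$, we also get
$$\mathbb E\langle w,Z'\rangle\ge\mathbb E\langle v,Z'\rangle-2s\ge(1-s/2)^2-\eta-2s\ge1-\eta-3s.$$

Lemma 1 now applies with $\alpha=1-\eta-5s$. We have
$$\frac{\alpha t}r=\frac{(1-\eta-5s)(q-10s)}{1+s}\ge\sqrt p-16s>0,$$
so $p':=(\alpha t/r)^2\ge p-32s=p\,(1-\frac1{2R})$. Moreover,
$$\frac{\alpha ts}{r^2}=\frac{p's}{\alpha t}\ge\frac{ps}{2t}=2^{(R+10)/p}.$$
Consequently,
$$R\log2\ge\Big(1-\frac1{2R}\Big)(R+10)\log2-3\ge\Big(R+\frac92\Big)\log2-3>R\log2,$$
which is a contradiction. ∎

**Two separated sets.** Fix the pair given by Lemma 2. By (F4), there are two subsets of $Q$ at distance greater than $r$ such that the $P_u$-mass outside the first and the $P_v$-mass outside the second sum to less than $\delta$. Intersect them with the respective supports and remove the exceptional points in (ii). This gives sets $A,A'$ with
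$$P_u(Q\setminus A)+P_v(Q\setminus A')<3\delta<1.\tag{6}$$
In particular, both sets are nonempty. For $z\in A$ and $z'\in A'$, we have
$$t\le|z-z'|,\qquad|u-v|\le(q-10s)|z-z'|,\qquad|\langle\theta,z-u\rangle|\le st,\qquad|\langle\theta',z'-v\rangle|\le st.$$

**The objective.** Prescribe
$$g(z)=\langle u,z\rangle-\tfrac12|u|^2,\quad J(z)=u\quad\text{on }A,$$
$$g(z')=\langle v,z'\rangle-\tfrac12|v|^2,\quad J(z')=v\quad\text{on }A'.$$
We check (3) with $\lambda=q$. Its left side vanishes for two points of the same set. For $z\in A$ and $z'\in A'$, its first term is $\frac12|E|$, where
$$\begin{aligned}E&=\langle v-u,(z-u)+(z'-v)\rangle\\&=t\langle\theta,z-u\rangle-t\langle\theta',z'-v\rangle+(1-\bar t)\big(\langle v,z'-v\rangle-\langle u,z-u\rangle\big).\end{aligned}$$
The last bracket has absolute value at most $2|u-v|+|z-z'|\le3|z-z'|$. Since $1-\bar t\le t^2$ and $t\le\min\{s,|z-z'|\}$,
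$$|E|\le2st^2+3t^2|z-z'|\le5s|z-z'|^2.$$
Condition (3) now follows from $\frac{5s}2+\frac{(q-10s)^2}{4q}\le\frac q4$.

Extend $g$ by (F5), and put
$$F(x)=\frac{L+\mu}2\Big(\frac{|x|^2}2-g(x)\Big).$$
Since $\nabla g$ is $q$-Lipschitz, $F$ is $L$-smooth and $\mu$-strongly convex. Its projected gradient step is $\mathcal T=\Pi_B\circ\nabla g$. This map satisfies Assumption 1, equals $u$ on $A$, and equals $v$ on $A'$. By (6) and (F6),
$$\tau(\mathcal T,\mathcal C)\ge\frac1{6\delta}=\frac{e^D}{12}.\qquad∎$$

## C Proof of Theorem 2

Implied constants in this section depend only on $q,\eta,\beta,\varepsilon,p_+$.

**Bias and error.** The function $\phi(y)-y$ is $1$-periodic, has mean zero, and is bounded by $\frac12$. Averaging first over $U$ and then over the symmetric truncated Gaussian gives $\mathbb E\phi(y)=x/a$. Stochastic rounding preserves the mean and $\mathbb E\zeta=0$, so $\mathcal C$ is unbiased.

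The uniform noise, the Gaussian noise, $\phi$ and the rounding together give
$$|z-x/a|\le\big(\tfrac12+3+\tfrac12+1\big)\sqrt d=5\sqrt d.$$
Hence $|\mathcal C(x)-x|\le\beta+10a\sqrt d=\eta$.

**Number of outputs.** The integer part of $z$ has norm $O(\sqrt d)$, so by volume comparison it takes $2^{O(d)}$ values. There are at most $2^d$ choices for the set of noninteger coordinates, at most $M^{p_+d}$ choices for their fractional parts, and two choices for $\zeta$. Thus $R=p_+\log_2M+O(1)$ suffices.

**One coupled step.** Let $U_1$ be uniform on an interval of length one. For real $x,x'$, the Cauchy–Schwarz inequality and periodicity of $\phi'$ give
$$\mathbb E\big(\phi(x+U_1)-\phi(x'+U_1)\big)^2\le(x-x')^2\int_0^1\phi'(y)^2\,dy=\frac{(x-x')^2}{\varepsilon}.\tag{7}$$
For every input, the number of noninteger coordinates of $\phi(y)$ is binomial with parameters $d$ and $\varepsilon$. By Hoeffding's inequality and $M^2\le d$,
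$$\mathbb E|z-\phi(y)|^2\le\frac d{4M^2}+\frac d4e^{-2(p_+-\varepsilon)^2d}=O(d/M^2).\tag{8}$$

Run two chains $x^k,\tilde x^k$ from arbitrary initial points, using the same $U,G,\zeta$ and independent roundings. After the first step, $|x^1-\tilde x^1|\le4$. Put
$$\lambda=q^2(1-\beta)^2/\varepsilon<1,\qquad m=\left\lceil\frac{2\log M}{\log(1/\lambda)}\right\rceil.$$
Condition on $\zeta=-1$ in each of the next $m$ steps. This event has probability $2^{-m}$ and is independent of all other randomness. If $\beta=0$, no conditioning is needed.

Let $D_k$ be the conditional expectation of $|x^k-\tilde x^k|^2/a^2$. The rounding errors are conditionally centred and independent, so (7) and (8) give
$$D_{k+1}\le\lambda D_k+O(d/M^2),\qquad1\le k\le m.$$
Since $D_1=O(d)$, we obtain $D_{m+1}\le K_1d/M^2$ for a constant $K_1$.

**Coalescence.** By Markov's inequality, with conditional probability at least $\frac12$ the vector
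$$\Delta=\big(\mathcal T(x^{m+1})-\mathcal T(\tilde x^{m+1})\big)/a$$
satisfies $|\Delta|^2\le2K_1d/M^2$.

Any two densities satisfy $\int\min(f_1,f_2)\ge\frac12\big(\int\sqrt{f_1f_2}\big)^2$. Hence $N(0,I)$ and $N(\Delta,I)$ can be coupled to agree with probability at least $\frac12e^{-|\Delta|^2/4}$. By (F1), truncation changes each Gaussian with probability at most $e^{-2d}$.

On the event above, the two vectors $y$ of the next step can therefore be made equal with probability at least
$$\tfrac12e^{-K_1d/(2M^2)}-2e^{-2d}\ge\tfrac14e^{-K_1d/(2M^2)}.$$
The inequality holds when $M^2\ge K_1$ and $d\ge2$, which we ensure by taking $K$ large. When the vectors $y$ agree, we use the same rounding and sign, and the chains meet.

From any two initial points, the chains thus meet within $m+2$ steps with probability at least
$$\pi_0=2^{-m-3}e^{-K_1d/(2M^2)}.$$
Repeating the coupling gives $\tau\le(m+2)\lceil1/\pi_0\rceil$. Since $m=O(\log M)$, this is the first bound. For $\beta=0$ the factor $2^{-m}$ is absent, which gives the second. ∎

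## D Proof of Theorem 4

Put $\lambda=\frac12(1-1/\kappa)$ and $\varepsilon=\lambda^2/(8n)$. Use the coordinates $y=x-\frac32\mathbf 1$, and let $m(y)=\frac1d\sum_iy_i$. Define
$$\Gamma=\Big\{-\tfrac12,-\tfrac12+\tfrac1n,\dots,\tfrac12\Big\}^d,\qquad A_\pm=\{y\in\Gamma:\pm m(y)\ge\varepsilon/2\}.$$
The two initial points lie in $A_-$ and $A_+$.

On $A_\pm$, prescribe $g(y)=\pm\varepsilon d\,m(y)$ and $J(y)=\pm\varepsilon\mathbf 1$. The left side of (3) vanishes within each set. For $y\in A_+$ and $y'\in A_-$, put $S=m(y)-m(y')\ge\varepsilon$. Nonzero coordinate differences are at least $1/n$, so
$$|y-y'|^2\ge\frac1n\sum_i|y_i-y_i'|\ge\frac{dS}n.$$
The left side of (3) is therefore at most
$$\varepsilon dS+\frac{\varepsilon^2d}\lambda\le\frac{2\varepsilon dS}\lambda\le\frac{2\varepsilon n}\lambda|y-y'|^2=\frac\lambda4|y-y'|^2.$$
Extend $g$ by (F5), and set $F(x)=\frac{1-\lambda}2|y|^2-g(y)$. This function is $1$-smooth and strongly convex with parameter $1-2\lambda=1/\kappa$.

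For $y\in A_\pm$,
$$\mathcal T(x)=\tfrac32\mathbf 1+\lambda y\pm\varepsilon\mathbf 1\in[1,2]^d.$$
Natural compression rounds each coordinate of this vector to $1$ or $2$ without bias. The next iterate of (2) therefore lies in $\Gamma$. Its value of $\pm m$ is an average of $nd$ independent variables in $\{-\frac12,\frac12\}$, and has expectation at least $\varepsilon$.

By Hoeffding's inequality, the chain leaves $A_\pm$ in one step with probability at most
$$\exp\Big(-\frac{nd\varepsilon^2}2\Big)=\exp\Big(-\frac{(1-1/\kappa)^4d}{2048\,n}\Big).$$
The theorem follows from (F6). ∎
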